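# Periodic and aperiodic optimal CDMA downlink rate allocations on a homogeneous highway

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study downlink rate allocation in a long row of identical Code Division Multiple Access (CDMA) cells and ask whether the best allocation repeats itself. Rates come from a finite set, utilities are rational, powers are unlimited, and each user hears only the two base stations between which it is located. We show that a periodic allocation is optimal if and only if the capacity, that is, the limiting optimal utility per cell, is rational. Otherwise an optimal allocation is generated by an interval exchange transformation. For any number of segments and rates, the capacity is rational and locally constant for almost every chip rate. The exceptional case occurs already with two segments per cell, two rates and rational data. We give such a highway whose capacity is $107-4\sqrt5$ and is attained by a Fibonacci pattern of rates.

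**Keywords:** CDMA, downlink rate allocation, Perron-Frobenius eigenvalue, Sturmian word, interval exchange, ergodic optimization.

**AMS Subject Classifications:** 90B18, 90C27, 37E05, 37E10

## 1 Introduction

Neighbouring CDMA cells compete: a high rate in one cell forces the next cell to use more power or lower rates. Even when all cells carry the same traffic, it can therefore pay to treat them differently. The customary way to do so is to repeat a finite pattern. This raises the question whether some finite pattern is always optimal.

Boucherie, Bumb, Endrayanto and Woeginger [2], building on [9], consider two cells on a highway. They express power feasibility through a Perron-Frobenius (PF) eigenvalue, observe that the cells interact through one parameter $t$, and derive a fully polynomial approximation scheme. For a row of cells the relevant matrix is tridiagonal. A PF eigenvalue of this type is minimized over continuous parameters in [14], where the optimum has a turnpike structure. Arrangements of discrete entries that maximize a tridiagonal determinant are studied in [19] and [7], and are related there to Sturmian words and interval exchanges. In those papers the diagonal entries are integers of size at least 2, so the matrix is positive definite in every arrangement. Here the corresponding positivity is the constraint.

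Sturmian words are also optimal in several problems with two actions [3, 6, 10]. The closest is [6], where a threshold rule optimally switches between two Möbius maps under a discounted cost. In ergodic optimization [12], optimal orbits are expected to be periodic for almost all parameters [11], and a topologically generic version is proved for expanding maps in [4]. For families of circle maps with one break point, typical rationality of the rotation number is shown in [15] and singularity of the invariant measure in [8]. See [20] for recent work on several breaks.

In this paper we answer the question for the model of [2], repeated along a highway, with rational utilities. The answer has three parts.

- A periodic allocation is optimal exactly when the capacity is rational. Otherwise some optimal allocation is the coding of an interval exchange and contains only $O(n)$ patterns of length $n$ (Theorem 9).
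- With all other data fixed, a periodic allocation is optimal for almost every chip rate (Theorem 13).
- There is a highway with two segments per cell, two rates and rational data on which no periodic allocation is optimal (Theorem 15).

The first two results hold for any number of segments and rates, and need no convexity of the utilities. In particular they are not confined to two actions. Nor is a circle map given in advance, as it is in [8, 15]: the main work is to show that the optimization produces a map with finitely many branches. To our knowledge the question has not been considered before.

Section 2 describes the model, and Section 3 turns feasibility into a recursion for the interference parameter. Section 4 determines the structure of optimal allocations, and Section 5 their dependence on the chip rate. Section 6 contains the example and Section 7 some open problems.

## 2 Model

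Base transmitter stations (BTSs) $1,\dots,m$ stand along a highway, and all cells are alike. A cell consists of a nonempty finite set $\mathcal L$ of segments to the left of its BTS and a nonempty finite set $\mathcal R$ of segments to the right. Segment $i$ contains $n_i\ge1$ users, who share one rate from $\{R_1,\dots,R_K\}$, where $0\le R_1<\dots<R_K$. Rate $r$ yields utility $u_i(r)$. We assume that the utilities are rational, and scale them to integers.

As in [2], a user hears its own BTS and the adjacent BTS on its side. Let $g_i>0$ be the path gain from the former and $l_ig_i>0$ the gain from the latter. Let $W$ be the chip rate, $\alpha\in(0,1]$ the non-orthogonality factor, $N_0>0$ the noise and $\epsilon^*>0$ the required energy per bit to interference ratio. Put
$$V(r)=\frac{\epsilon^* r}{W+\alpha\epsilon^* r}.$$
If $x_k$ is the total power of BTS $k$, with $x_0=x_{m+1}=0$, then a user with rate $r$ in segment $i$ of cell $k$ needs power
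$$V(r)\,(\alpha x_k+l_ix_{k\pm1}+N_0/g_i),$$
with the minus sign for $i\in\mathcal L$. Summing over the users of each cell, as in [2, Lemma 1], gives a system $x=\mathbf Tx+\nu$, where $\mathbf T$ is nonnegative and tridiagonal. A nonnegative solution exists if and only if the PF eigenvalue satisfies $\lambda(\mathbf T)<1$. In that case the allocation is *feasible*. As in [2], powers are not bounded.

Let $OPT_m$ be the largest total utility of a feasible allocation for $m$ cells. We assume throughout that feasible allocations exist for every $m$. This is automatic if $R_1=0$.

## 3 Power feasibility along the highway

A *mode* is a rate vector $j=(r_i)$ for one cell such that $b_j=\alpha\sum_i n_iV(r_i)<1$. Since $b_j$ is a diagonal entry of $\mathbf T$, feasible allocations use only modes. Let $u(j)=\sum_i u_i(r_i)$ and
$$a_j=\frac{\sum_{i\in\mathcal L}n_il_iV(r_i)}{1-b_j},\qquad c_j=\frac{\sum_{i\in\mathcal R}n_il_iV(r_i)}{1-b_j}.$$
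Define a nondecreasing map $f_j:[0,\infty]\to[0,\infty]$ by
$$f_j(t)=\frac{c_j}{1-a_jt}\quad\text{if } t<\infty \text{ and } a_jt<1,\qquad f_j(t)=\infty\quad\text{otherwise}.$$
An allocation is a word $w=j_1\cdots j_m$ of modes. We write $|w|=m$, $u(w)=\sum_k u(j_k)$ and $f_w=f_{j_m}\circ\dots\circ f_{j_1}$.

**Lemma 1** *A word $w$ is feasible if and only if $f_w(0)<\infty$.*

**Proof** We have $\lambda(\mathbf T)<1$ if and only if all leading principal minors of $\mathbf I-\mathbf T$ are positive [1, Chapter 6]. After dividing row $k$ by $1-b_{j_k}$, these minors satisfy $d_0=d_1=1$ and $d_k=d_{k-1}-a_{j_k}c_{j_{k-1}}d_{k-2}$. As long as they are positive, put $t_0=0$ and $t_k=c_{j_k}d_{k-1}/d_k$. Then $d_k/d_{k-1}=1-a_{j_k}t_{k-1}$ and $t_k=f_{j_k}(t_{k-1})$. ■

We call $t_k$ the *state* after cell $k$. At each border it plays the role of the interference parameter of [2].

By monotonicity, every factor (block of consecutive letters) of a feasible word is feasible. Hence $OPT_m$ is subadditive, and the *capacity*
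$$C=\lim_{m\to\infty}OPT_m/m=\inf_m OPT_m/m$$
exists. The *excess* of a word is $e(w)=u(w)-C|w|$.

A *plan* is an infinite sequence of modes all of whose prefixes are feasible. It is *optimal* if its mean utility per cell tends to $C$. A *loop* is a nonempty word $v$ with $f_v(t)\le t$ for some finite $t\ge0$. If $v$ is a loop, then $vvv\cdots$ is a plan, so $e(v)\le0$.

Call a mode *proper* if $a_jc_j>0$. When proper modes exist, let $\tau$ be the largest of their numbers $1/a_j$ and $c_j$. A proper mode gives a finite result only at states below $\tau$.

**Lemma 2** *There is a constant $B$ such that $e(w)\le B$ for every feasible word $w$.*

**Proof** Let $0$ denote the mode with all rates equal to $R_1$. If $R_1=0$, then $w0$ is a loop and $e(w)\le-e(0)$.

Let $R_1>0$, so that all modes are proper. Call the modes $j\neq0$ *raised*. They satisfy $a_j\ge a_0$ and $c_j>c_0$, so $f_j\ge f_0+\delta$ for a constant $\delta>0$. All words $0^m$ are therefore feasible, and $f_0$ has finite fixed points $p\le p'$. In particular $e(0)\le0$. Outside $(p,p')$ we have $f_0(t)\ge t$, and the $f_0$-iterates of any $t<p'$ tend to $p$.

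The states of $w$ lie first in $[0,p)$, then in $[p,p')$, then in $[p',\infty)$, where the later stages may be absent. In the first and last stages no letter lowers the state, and each raised letter adds at least $\delta$. So boundedly many raised letters are applied in these stages.

Let $i_1<\dots<i_r$ be the positions of the raised letters applied at states in $[p,p')$. We may assume $r\ge3$. The factor $v$ strictly between $i_1$ and $i_{r-1}$ starts at a state of at least $p+\delta$. It ends at a state $t$ with $f_0(t)+\delta<p'$, because the state after position $i_{r-1}$ is below $p'$. Choose $n$, independently of $w$, such that $n$ iterations of $f_0$ take $p'-\delta$ below $p+\delta$. Then $v0^{n+1}$ is a loop, so $e(v)\le-(n+1)e(0)$. Outside $v$ there are boundedly many raised letters, and all other letters have nonpositive excess. ■

## 4 The structure of optimal allocations

The analysis has three steps.

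- First we construct a stationary optimal sequence along which the accumulated excess is a monotone function of the state. This settles the case of rational $C$.
- For irrational $C$ we use the accumulated excess as a coordinate. Modulo 1 it moves by an irrational rotation, whichever modes are chosen.
- Finally we show that, over a suitable interval, the choice of modes can be made invertible and piecewise constant.

We begin by disposing of the modes that are not proper.

**Lemma 3** *There is a loop of excess zero, or there are arbitrarily long feasible words of proper modes with excess at least $-2B$.*

**Proof** A word attaining $OPT_m$ has nonnegative excess. By Lemma 2, each of its factors has excess at least $-2B$. Suppose that the factors consisting of proper modes have bounded length over all these words. A mode $j$ that is not proper has $f_j(t)=c_j$ whenever $f_j(t)$ is finite. So the optimal words visit only finitely many states, and they are walks in one finite directed graph. Every cycle of this graph is a loop. If all simple cycles had negative excess, so would all long walks, which is a contradiction. ■

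In the first case $C$ is rational and a periodic plan is optimal. In Lemmas 4–8 we assume the second case, and all words consist of proper modes. Their maps $f_v$ are continuous on $[0,\infty]$, and strictly increasing and convex where finite.

For $0\le t<\infty$ define
$$H(t)=\sup\{e(w): f_w(0)\le t\},$$
where the empty word is allowed. This is a version of the sub-action used in ergodic optimization [12]. It is nondecreasing and takes values in $[0,B]$. Whenever $f_j(t)<\infty$, it satisfies $H(f_j(t))\ge H(t)+e(j)$.

**Lemma 4** *There is a stationary random sequence $(t_k,j_k)_{k\ge0}$ such that almost surely $t_{k+1}=f_{j_k}(t_k)\le\tau$ and $H(t_{k+1})=H(t_k)+e(j_k)$ for all $k$.*

**Proof** For each word from Lemma 3, take the empirical distribution of the pairs (state, next letter), omitting the last letter. These pairs lie in the compact set $\{(t,j):f_j(t)\le\tau\}$. Take a weak limit point as the length tends to infinity. Under this limit, $t$ and $f_j(t)$ have the same law and $e(j)$ has mean zero. Drawing $j_k$ from its conditional law given $t_k$ thus defines a stationary Markov chain. The variable $H(t_{k+1})-H(t_k)-e(j_k)$ is nonnegative with mean zero, so it vanishes almost surely. ■

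**Lemma 5** *If $C$ is rational, there is a loop of excess zero.*

**Proof** All excesses are multiples of a fixed rational number, so $H$ takes finitely many values $h$. By Poincaré recurrence, almost surely each set $\{t\le s: H(t)=h\}$ with rational $s$ is visited either never or infinitely often. In particular there are infinitely many times $0=k_0<k_1<\cdots$ with $H(t_{k_i})=H(t_0)$. The states $t_{k_i}$ cannot increase strictly, since a rational $s$ between $t_{k_0}$ and $t_{k_1}$ would then give a set visited exactly once. So $t_{k_{i+1}}\le t_{k_i}$ for some $i$. The letters between these two times form the required loop. ■

In Lemmas 6–8, let $C$ be irrational. For real $y$ define
$$\psi(y)=\inf\{f_w(0): e(w)>y\},$$
the least interference at which an excess above $y$ can be collected. The function $\psi$ is nondecreasing and right-continuous. It equals $0$ for $y<0$ and $\infty$ for $y\ge B$. Appending a word $v$ gives
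$$\psi(y+e(v))\le f_v(\psi(y)). \tag{1}$$

Call a nonempty word $v$ *tight at $y$* if both sides of (1) are equal and at most $\tau$. Then $y+e(v)\in[0,B)$. By (1) and strict monotonicity, $v'v''$ is tight at $y$ if and only if $v'$ is tight at $y$ and $v''$ is tight at $y+e(v')$.

A nonempty set $X\subseteq[0,B]$ is *viable* if for every $y\in X$ some mode $j$ is tight at $y$ and has $y+e(j)\in X$. Since $e(j)\equiv-C \pmod 1$ for all $j$, a viable set is dense modulo 1.

**Lemma 6** *A viable set exists.*

**Proof** Put $y_k=H(t_k)$ in Lemma 4. The law of $y_k$ modulo 1 is invariant under an irrational rotation, so it has no atoms. The definitions give $\psi(H(t))\ge t$. If this inequality is strict, then $H$ is constant on $[t,\psi(H(t)))$, which can happen for only countably many values of $H$. Hence almost surely $\psi(y_k)=t_k$ for all $k$, and $\{y_0,y_1,\dots\}$ is viable. ■

Consider the triples consisting of a viable set $X$, an interval $I=[\xi,\xi')$ with $0<\xi'-\xi<1$, and a finite set $S\subset\mathbb Z$, such that
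$$X\cap(I+\mathbb Z)\subseteq I+S .$$
Fix a triple with $|S|$ minimal, and put $Y=I+S$.

Call a set *right-closed* if it contains the limits of its convergent decreasing sequences. By right-continuity of $\psi$, the set where a given word is tight is right-closed. We may therefore replace $X$ by its right-closure. By minimality, $X$ is dense in $I+k$ for each $k\in S$, since otherwise we could shrink $I$ and drop $k$. It follows that
$$X\cap(I+\mathbb Z)=Y. \tag{2}$$

Let $Q:I\to I$ be the first return map of the rotation $y\mapsto y-C$ modulo 1. It is a bijection. Moreover, $I$ splits into finitely many intervals, closed on the left and open on the right, on each of which the return time and $Qy-y$ are constant. Let $Z$ be one of them.

For $k,k'\in S$, a *link from $k$ to $k'$* is a word $v$ whose length is the return time on $Z$ and which satisfies $y+k+e(v)=Qy+k'$ for $y\in Z$. The link is *active at $y$* if $v$ is tight at $y+k$. By (2) and viability, at every $y$ there is an active link from every $k\in S$. A *matching* consists of one link from each $k\in S$, with distinct ends. It is active at $y$ if all its links are.

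**Lemma 7** *At every $y\in Z$ some matching is active.*

**Proof** A right-closed set either contains a given interval $[\zeta,\zeta')$ or misses a subinterval of it. There are finitely many links. So every subinterval of $Z$ contains an interval $I'=[\zeta,\zeta')$ on which the set of active links is constant. Select one such link from each $k\in S$.

Suppose the ends of the selected links form a proper subset $S'$ of $S$. Start anywhere in $Y$ and follow active links forever, using the selected ones whenever the current point is in $I'+S$. The points reached, letter by letter, after the start form a viable set. Since $Q$ is injective, this set meets $QI'+\mathbb Z$ only within $QI'+S'$. This contradicts the minimality of $|S|$.

Thus the selected links form a matching, and the points with an active matching are dense in $Z$. There are finitely many matchings, so these points form a right-closed set, which must be all of $Z$. ■

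The active matching might still have to change infinitely often. The next lemma excludes this.

**Lemma 8** *There are a bijection $\Phi:Y\to Y$, a partition of $Y$ into finitely many intervals (single points allowed), and words $v(y)$ constant on each of them, such that*
$$\Phi y=y+e(v(y)),\qquad \psi(\Phi y)=f_{v(y)}(\psi(y))\le\tau. \tag{3}$$
*The length of $v(y)$ is the first return time of $y$ to $I+\mathbb Z$ under $y\mapsto y-C$.*

**Proof** We first remove the poles. Let $\tilde f_j$ be the increasing homeomorphism of $\mathbb R$ that equals $f_j$ on $[0,f_j^{-1}(\tau)]$ and has slope 1 elsewhere. Once a state exceeds $\tau$, it stays above $\tau$ under both families of maps. So, for $t\ge0$, we have $\tilde f_v(t)=f_v(t)$ whenever either is at most $\tau$. By (2), $\psi<\tau$ on $Y$. Hence each link $v$ from $k$ to $k'$ satisfies
$$\psi(Qy+k')\le\tilde f_v(\psi(y+k))\qquad(y\in Z), \tag{4}$$
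with equality if and only if it is active at $y$.

Let $\pi=(v_k)$ and $\pi'=(v'_k)$ be two matchings on $Z$. Let $\kappa$ be the permutation of $S$ such that $v_k$ and $v'_{\kappa(k)}$ have the same end, and put
$$G_k=\tilde f_{v'_{\kappa(k)}}^{-1}\circ\tilde f_{v_k}.$$
If $\pi$ is active at $y$ and $\pi'$ at $y'$, then (4) gives
$$G_k(\psi(y+k))\le\psi(y+\kappa(k)),\qquad G_k(\psi(y'+k))\ge\psi(y'+\kappa(k)). \tag{5}$$
The second inequality is an equality if and only if $v_k$ is active at $y'$. Let $\Gamma_k$ be the map obtained by applying $G_k,G_{\kappa(k)},\dots$ once around the cycle of $\kappa$ through $k$. Then
$$\Gamma_k(\psi(y+k))\le\psi(y+k),\qquad \Gamma_k(\psi(y'+k))\ge\psi(y'+k). \tag{6}$$

The map $\Gamma_k$ is Möbius on each of finitely many intervals. So $\mathbb R$ splits into finitely many intervals on which the sign of $\Gamma_k(t)-t$, in $\{-,0,+\}$, is constant. As $\psi$ is monotone, $Z$ splits into finitely many intervals on which the sign of $\Gamma_k(\psi(y+k))-\psi(y+k)$ is constant for all $k,\pi,\pi'$.

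Take $y,y'$ in one of these intervals, with active matchings $\pi,\pi'$. By (6), all the signs for this pair are zero. The maps $G_k$ are strictly increasing, so the second inequality of (5) is an equality for all $k$. Thus $\pi$ is active at $y'$, and therefore on the whole interval. Fix one such matching on each interval, and let $v(y+k)$ be its link from $k$. The resulting map $\Phi$ is bijective because $Q$ and the matchings are. ■

So $\Phi$ is an interval exchange and preserves Lebesgue measure, which we denote by $|\cdot|$. Put
$$v_n(y)=v(y)v(\Phi y)\cdots v(\Phi^{n-1}y).$$
Cut $Y$ at the preimages, under $\Phi^0,\dots,\Phi^{n-1}$, of the endpoints of the partition. For a constant $D$, this gives at most $Dn$ intervals (points included), on each of which $v(y),\dots,v(\Phi^{n-1}y)$ are constant. We call them *$n$-pieces*.

**Theorem 9** *Consider a highway as in Section 2, with rational utilities.*

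*a) A periodic optimal plan exists if and only if $C$ is rational.*

*b) If $C$ is irrational, then for each $y\in Y$ the sequence $v(y)v(\Phi y)v(\Phi^2y)\cdots$ is an optimal plan with $O(n)$ distinct factors of length $n$.*

*In both cases the first $m$ cells of the plan have utility $OPT_m-O(1)$.*

**Proof** A periodic plan has rational mean utility. The converse in a) follows from Lemmas 3 and 5.

For b), equation (3) gives $f_{v_n(y)}(0)\le\psi(\Phi^ny)\le\tau$, and $e(v_n(y))=\Phi^ny-y$ is bounded. A factor of length $n$ starting inside $v(\Phi^iy)$ is determined by the $n$-piece of $\Phi^iy$ and a bounded offset.

The last statement holds because $Cm\le OPT_m\le Cm+B$. ■

**Corollary 10** *Every rational target $U\le C$ is met by a periodic plan. If all data of the highway are rational, it is decidable whether $C\ge U$.*

**Proof** We find a loop of mean utility at least $U$. For rational $C$, use Lemmas 3 and 5. For irrational $C$ we have $U<C$. Since $\int_Y(\Phi^ny-y)\,dy=0$, some $y$ has $\Phi^ny\le y$. By (3), $v_n(y)$ is then a loop of length at least $n$ and excess at least $-B$. For large $n$ this suffices.

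To decide whether $C\ge U$, search in parallel for such a loop and for an $m$ with $OPT_m<Um$. Testing a word for being a loop amounts to solving linear and quadratic inequalities in one variable. Exactly one of the searches succeeds. ■

## 5 Dependence on the chip rate

We now vary $W$, keep all other data fixed, and write $C(W)$. Increasing $W$ does not increase any $a_j$, $b_j$ or $c_j$. So $C(W)$ is nondecreasing on the half-line of chip rates for which it is defined. We will show that it cannot be differentiable at a point where it is irrational.

Fix such a point, and let $e,\psi,Y,\Phi$ be as in Section 4. The first lemma is an analogue of the singularity theorem of [8].

**Lemma 11** *$\psi'(y)=0$ for almost every $y\in Y$.*

**Proof** For a Möbius map $F$ put $\mathcal NF=F''/(2F')$. Then
$$F(t+\Delta)-F(t)=\frac{F'(t)\Delta}{1-\Delta\,\mathcal NF(t)}, \tag{7}$$
and $\mathcal N(F\circ G)=(\mathcal NF\circ G)\,G'+\mathcal NG$. We have $\mathcal Nf_j(t)=a_j/(1-a_jt)\ge1/\tau$. Hence $\mathcal Nf_v\ge1/\tau$ for every nonempty word $v$, wherever $f_v$ is finite.

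Suppose that $0<\psi'(y)<\infty$ on a set of positive measure. Discard the countably many endpoints of pieces. For the remaining $y$, write $t=\psi(y)$ and $F_n=f_{v_n(y)}$. Differentiating (3) gives $\psi'(\Phi^ny)=F_n'(t)\psi'(y)$, and therefore
$$\psi'(y)\,\mathcal NF_n(t)\ \ge\ \frac1\tau\sum_{i=0}^{n-1}\psi'(\Phi^iy). \tag{8}$$

Apply Birkhoff's theorem to $\min(\psi',1)$. The limit of its averages is positive almost everywhere on $\{\psi'>0\}$. So there are $\gamma>0$ and a set $A$ of positive measure on which the right side of (8) is at least $\gamma n$ for all $n$. By Egorov's theorem we may shrink $A$ so that, uniformly on $A$,
$$\psi(y+h)-\psi(y)=(1+o(1))\,h\psi'(y)\qquad(h\downarrow0). \tag{9}$$

Khintchine's recurrence theorem [18] gives $|A\cap\Phi^{-n}A|>|A|^2/(2|Y|)$ for infinitely many $n$. Fix $\sigma>0$ with $D\sigma<|A|^2/(2|Y|)$, and put $h=\sigma/n$. The points $y$ for which $[y,y+h]$ is not inside one $n$-piece have measure at most $D\sigma$. So for infinitely many $n$ there is a point $y\in A\cap\Phi^{-n}A$ with $[y,y+h]$ inside one $n$-piece.

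Put $\Delta=\psi(y+h)-\psi(y)$. Using (9) at $\Phi^ny$ and at $y$, we get
$$F_n(t+\Delta)-F_n(t)=\psi(\Phi^ny+h)-\psi(\Phi^ny)=(1+o(1))F_n'(t)\Delta .$$
By (7), $\Delta\,\mathcal NF_n(t)\to0$. But (8) and (9) give $\Delta\,\mathcal NF_n(t)\ge(1+o(1))\gamma\sigma$, a contradiction. ■

Lemma 11 says that at most places a little extra utility costs almost no interference. We use this to turn a small increase of $W$ into a much larger gain.

**Lemma 12** *If $C(W)$ is irrational, then*
$$\limsup_{\eta\downarrow0}\frac{C(W+\eta)-C(W)}{\eta}=\infty.$$

**Proof** Let $\hat f_v$ denote the maps at chip rate $W+\eta$. For a proper mode, $c_j$ has negative derivative in $W$. So there is a $\gamma>0$ such that for $0<\eta\le1$ and all nonempty words $v$ of proper modes,
$$\hat f_v(t)\le f_v(t)-\gamma\eta\qquad\text{whenever } f_v(t)<\infty. \tag{10}$$

Put $\sigma=|I|/(10D)$ and $\ell=\max_y|v(y)|$, and let $\beta>0$ be arbitrary. Let $q$ be a large denominator of a continued fraction convergent of $C$, and put
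$$h=2/q,\qquad n=\lfloor\sigma q\rfloor,\qquad \eta=\frac{2\beta h}{\gamma n}.$$
Any $q$ consecutive points of an orbit of the rotation by $-C$ are displaced from $q$ equally spaced points by less than $1/q$, all in the same direction. They therefore meet every closed interval of length $h$ modulo 1.

*Choice of a window.* Let $E=\{y\in Y:\psi(y+2h)-\psi(y)>\beta h\}$. By Lemma 11, $|E|\to0$ as $q\to\infty$. Call $y\in Y$ *good* if $[y,y+2h]$ is inside one $n$-piece and $\Phi^iy\notin E$ for at least half of the indices $i=1,\dots,n$. The other points have measure at most $4D\sigma+2|E|$, which is less than $|I|$ for large $q$. Hence there is a $z\in I$ such that $z+k$ is good for every $k\in S$. In particular $[z,z+2h]\subset I$.

*Crossing the window.* We claim that every good $y$ satisfies
$$\hat f_{v_n(y)}(\psi(y+2h))\le\psi(\Phi^ny). \tag{11}$$
Put $s_i^-=\psi(\Phi^iy)$ and $s_i^+=\psi(\Phi^iy+2h)$. The map $f_{v(\Phi^{i-1}y)}$ is convex and takes $s_{i-1}^\pm$ to $s_i^\pm$. Suppose that, at the new chip rate, the state before this word is at most $s_{i-1}^-+\mu(s_{i-1}^+-s_{i-1}^-)$, with $0\le\mu\le1$. By convexity and (10), the state after it is at most
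$$s_i^-+\mu(s_i^+-s_i^-)-2\beta h/n.$$
So $\mu$ never has to increase. When $\Phi^iy\notin E$, it can be replaced by $\max(0,\mu-2/n)$. Starting from $\mu=1$ we end with $\mu=0$, which proves (11).

*The plan.* We keep a marker $y\in Y$ such that the current state is at most $\psi(y)$, and repeat the following round.

- While $y\notin[z+h,z+2h]+S$, append $v(y)$ and replace $y$ by $\Phi y$. This takes fewer than $q$ cells, since the marker records every visit of the rotation to $I$.
- When $y\in[z+h,z+2h]+k$, append $v_n(z+k)$ and move the marker to $\Phi^n(z+k)$. The bound on the state is preserved by (11).

In the first part, the excess collected equals the change of the marker. In the second part, it exceeds that change by at least $h$. The marker is bounded and a round has at most $(1+\sigma\ell)q$ cells. Therefore
$$\frac{C(W+\eta)-C(W)}{\eta}\ \ge\ \frac{h}{(1+\sigma\ell)q\,\eta}=\frac{\gamma n}{2\beta(1+\sigma\ell)q}.$$
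As $q\to\infty$, we have $\eta\to0$ and the right side tends to $\gamma\sigma/(2\beta(1+\sigma\ell))$. Since $\beta$ was arbitrary, the lemma follows. ■

**Theorem 13** *Fix all data of a highway with rational utilities except the chip rate. Among the chip rates for which arbitrarily long feasible allocations exist, there is an open set of full Lebesgue measure on which $C$ is rational and locally constant. Each point of this set has a neighbourhood on which one and the same periodic plan is optimal.*

**Proof** A monotone function has a finite derivative almost everywhere. By Lemma 12, $C$ is therefore rational almost everywhere. Each level set of $C$ is an interval, so the interiors of the countably many rational level sets have full measure. A periodic plan that is optimal at one point of a level set, as given by Theorem 9, remains feasible and optimal at all larger points of that set. ■

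## 6 A highway with irrational capacity

It remains to show that the exceptional case occurs. We first solve a problem with two modes. In this section $0$ and $1$ denote two proper modes with $u(1)>u(0)$. Recall that $f_{10}=f_0\circ f_1$. A binary sequence is *balanced* if the numbers of ones in any two factors of equal length differ by at most one.

**Theorem 14** *Let $4a_0c_0<1<4a_1c_1$, let $p<p'$ be the finite fixed points of $f_0$, and suppose that $f_1(p)<p'$. There is a unique $\theta\in(p,f_1^{-1}(p'))$ with $f_{10}(\theta)=f_{01}(\theta)$. Starting from $t=\theta$, repeatedly choose $j=1$ if $t<\theta$ and $j=0$ otherwise, and replace $t$ by $f_j(t)$. The resulting sequence is a balanced plan, and it is optimal when only the modes $0$ and $1$ are allowed.*

**Proof** We have $f_1(t)>t$ for all finite $t\ge0$, and $f_0(t)<t$ exactly on $(p,p')$. Put $s=f_1^{-1}(p')\in(p,p')$. On $[p,s]$ the difference $f_{10}-f_{01}$ is finite and has a numerator of degree at most two. It is negative at $p$ and positive at $s$. So it has a single zero $\theta$ there, at which it changes sign.

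We compare $f_0,f_1$ with two commuting maps. Let $h_1$ be the homeomorphism of $\mathbb R$ that equals $f_1$ on $[p,s]$ and has slope 1 elsewhere. Let $h_0=f_0$ on $[\theta,h_1\theta]$, and extend it to $\mathbb R$ by the rule $h_0h_1=h_1h_0$. This is consistent by the choice of $\theta$. It gives an increasing homeomorphism, and $h_0(t)<t<h_1(t)$ for all $t$.

We claim that $h_0\le f_0$ on $[p,p']$. If this holds at $t\in[\theta,s]$, it holds at $h_1t$, because
$$f_0h_1t\ge h_1f_0t\ge h_1h_0t=h_0h_1t.$$
If it holds at $h_1t$ with $t\in[p,\theta]$, it holds at $t$, because
$$h_1f_0t\ge f_0h_1t\ge h_0h_1t=h_1h_0t.$$
Starting from $[\theta,h_1\theta]$, these two steps cover $[p,p']$.

Put $d=h_1h_0^{-1}$. The interval $J=[h_0\theta,h_1\theta)\subset(p,p')$ is a fundamental domain of $d$. The threshold rule maps $J$ to itself, so it generates a plan. It acts on $J$ as the homeomorphism of the circle $\mathbb R/\langle d\rangle$ induced by $h_1$. The number of zeros in $m$ steps from $t\in J$ is the integer $k$ with $d^{-k}h_1^mt\in J$. As $h_1^mJ$ is also a fundamental interval, $k$ takes at most two consecutive values. So the plan is balanced. Its ones have a frequency $\rho$, and $1-\rho$ is the rotation number of the circle homeomorphism.

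Now take any feasible word on $\{0,1\}$. At states below $p$ or above $p'$, no letter lowers the state and each 1 raises it by at least a positive constant. So all but boundedly many ones lie in a single factor whose states are all in $[p,p']$. If this factor has length $m$ and contains $k$ zeros, the claim gives $d^{-k}h_1^mp\le p'$.

Let $k_m$ be the number of zeros among the first $m$ letters of the plan, and fix $N$ with $d^Np>p'$. Then
$$p'\ge d^{-k}h_1^mp\ge d^{-k-N}h_1^m\theta\ge d^{\,k_m-k-N}p ,$$
so $k>k_m-2N$. Hence no feasible word beats the prefix of the plan of the same length by more than a constant. ■

Consider now the following highway. Each cell has a left segment with 4 users and $l=3/20$, and a right segment with 5 users and $l=3/50$. The rates are $7$ and $15$, and
$$\alpha=\tfrac12,\qquad\epsilon^*=4,\qquad W=210.$$
The utility is the throughput, $u_i(r)=n_ir$. Then $V(7)=1/8$ and $V(15)=1/4$. The rate vector $(15,15)$ has $b=9/8$ and is not a mode. The three modes are as follows.

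| mode | rates (left, right) | $b_j$ | $f_j(t)$ | $u(j)$ |
|---|---|---|---|---|
| $0$ | $(15,7)$ | $13/16$ | $1/(5-4t)$ | $95$ |
| $1$ | $(7,15)$ | $7/8$ | $3/(5-3t)$ | $103$ |
| $2$ | $(7,7)$ | $9/16$ | $3/(35-6t)$ | $63$ |

These numbers were chosen so that the normalized matrices of $f_0,f_1,f_{10}$ have traces $5/2,\,5/3,\,5/3$. This corresponds to a point of period two of the Fibonacci trace map of [17]; see [5]. The proof does not rely on that theory.

**Theorem 15** *This highway has capacity $107-4\sqrt5$, so no periodic plan is optimal. The fixed point $0101001010010\cdots$ of the substitution $0\mapsto010$, $1\mapsto10$ is an optimal plan. Moreover, every neighbourhood of $W=210$ contains uncountably many chip rates without a periodic optimal plan.*

**Proof** Theorem 14 applies to the modes 0 and 1, with $p=1/4$, $p'=1$ and $f_1(p)=12/17$. The threshold $\theta$ is the smaller root of $24t^2-43t+17$, and $5/9<\theta<3/5$.

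*Self-similarity.* The map $\phi(t)=(17-6t)/(37-24t)$ is positive and increasing on $[0,1]$, and it fixes $\theta$. Direct substitution gives
$$\phi(f_1(t))=\frac{67-51t}{113-111t}=f_{10}(\phi(t)),\qquad \phi(f_0(t))=\frac{79-68t}{161-148t}=f_{010}(\phi(t)). \tag{12}$$
Since $f_1\ge3/5>\theta$, the rule follows every 1 by a 0.

Let $t\in J$. If $t<\theta$, then $\phi(t)<\theta$, and from $\phi(t)$ the rule produces $10$. If $t\ge\theta$, then
$$\theta\le\phi(t)<\phi(f_1(\theta))=f_{10}(\theta)<f_{10}(3/5)=4/5 .$$
As $f_0(4/5)=5/9<\theta$, the rule then produces $010$ from $\phi(t)$. By (12) and induction, the plan started at $\theta=\phi(\theta)$ equals its own image under the substitution.

A prefix of length $m$ is mapped to a prefix of length $(3-\rho)m+o(m)$ containing $m$ ones. Hence $\rho=1/(3-\rho)$, so $\rho=(3-\sqrt5)/2$. With the modes 0 and 1 alone, the capacity is $95+8\rho=107-4\sqrt5$.

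*Mode 2 does not help.* Measure excess relative to $95+8\rho$, in units of 8. The modes $0,1,2$ then have excess $-\rho$, $1-\rho$ and $-4-\rho$. We show that a feasible word on $\{0,1\}$ has excess at most 4.

Let its ones be at positions $i_1<\dots<i_r$, where we may assume $r\ge4$. Suppose the state before position $i_{r-2}$ is at least $4/5$. Then the state after it is at least $f_1(4/5)=15/13>p'$, and from there on zeros do not lower the state. After position $i_{r-1}$ it is at least $f_1(15/13)=39/20>1/a_1$, so the last 1 is infeasible. Hence the state before position $i_{r-2}$ is below $4/5$.

The factor $v$ strictly between $i_1$ and $i_{r-2}$ starts at a state of at least $c_1=3/5$, and $v0$ ends below $f_0(4/5)=5/9$. So $v0$ is a loop on $\{0,1\}$, and $v$ has excess at most $\rho$. The whole word has excess at most $\rho+4(1-\rho)\le4$.

A feasible word with $k$ letters 2 consequently has excess at most $4(k+1)-4k=4$. This proves that $C=107-4\sqrt5$.

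*Nearby chip rates.* The hypotheses of Theorem 14 and the exclusion of $(15,15)$ are strict inequalities. So are the three facts used to discard mode 2:
$$f_1(4/5)>p',\qquad f_{11}(4/5)>1/a_1,\qquad f_0(4/5)<c_1.$$
Thus $C(W)=95+8\rho(W)$ for $W$ near 210. The rotation number of a circle homeomorphism depends continuously on the map [13], so $C$ is continuous there. By Lemma 12 it is not constant on any neighbourhood of 210. On each such neighbourhood it therefore takes uncountably many irrational values. ■

## 7 Summary and Further Research

We have followed the interference parameter of [2] along a homogeneous highway with rational utilities. A repeating rate pattern is optimal exactly when the capacity is rational, and this is so for almost every chip rate. The capacity is thus a staircase function of the chip rate, much like the mode-locking diagrams of the Frenkel-Kontorova model [16]. At the remaining chip rates, periodic plans come arbitrarily close to the capacity without attaining it, and an interval exchange generates an optimal plan. This happens for throughput maximization with small rational data.

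Three restrictions are used in an essential way. Rational utilities make the accumulated excess a rotation modulo 1. Interference between adjacent cells only, and the absence of power limits, make the state one-dimensional. We do not know whether Theorem 13 survives without them. It is also open whether rational data can give a transcendental capacity, and whether one can decide if a given highway has a periodic optimal plan.
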